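# Minimizing the Probability of Ruin when the Ratchet is Reviewed at Discrete Times

Claude

*Autonomous unpublished manuscript*

**Abstract:** An agent with an exponential lifetime invests without constraint in a Black–Scholes market and consumes at a rate equal to a fixed multiple, larger than the interest rate, of her maximum wealth. Bayraktar and Young (2008) found her minimum probability of ruin. We determine how far this probability falls when the maximum is recorded only at reviews. With at most $n$ expected reviews in a lifetime, it falls by at least order $1/n$ if the dates are known in advance, and by at least order $1/n^2$ if they are random and independent of the market. Periodic and Poisson reviews attain these orders, with explicit constants. Renewal schedules produce every exponent in between. By contrast, a random schedule triggered by the stock price removes the gain entirely, with finitely many expected reviews.

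**Keywords:** Probability of ruin, ratcheting of consumption, optimal investment, discrete monitoring.

## 1. Introduction

A spending rule based on a high-water mark needs someone to record the mark, and in practice this happens on review dates. Bayraktar and Young (2008), building on Dybvig (1995) and Young (2004), assume that it happens continuously. They show that an agent who consumes at rate $\rho$ times her maximum wealth, and who minimizes her probability of lifetime ruin, never lets wealth pass its current maximum. Chen et al. (2015) and Angoshtari et al. (2016) find the same behavior in some drawdown problems, again under continuous monitoring.

If the maximum is recorded only at reviews, the agent can go above it in between. We call the resulting fall in her minimum probability of ruin the *gain*. We ask how large the gain must be, and which schedule of reviews makes it smallest.

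We keep the market and the exponential lifetime of Bayraktar and Young and take $\rho$ larger than the interest rate. In the table, $n\ge1$ bounds the expected number of reviews in a lifetime, $h\to0$ is the mean time between reviews, and $\theta$ is the Sharpe ratio. The constants $c$ and $K$ are positive and depend on the model and the initial state; $K$ is given in (2.7).

| Schedule | Gain | Result |
|---|---|---|
| Any deterministic schedule | $\ge c/n$ | Theorem 4.5 |
| Periodic | $\sim Kh/4$ | Theorem 4.2 |
| Any schedule independent of the market | $\ge c/n^2$ | Theorem 3.2 |
| Poisson | $\sim \theta^2Kh^2/4$ | Theorem 3.1 |
| Gamma gaps of shape $k>3/2$ | $\asymp h^{(2k+1)/(2k-1)}$ | Theorem 5.1 |
| A particular schedule triggered by the stock | $0$ | Corollary 2.2 |

Theorem 3.2 also shows that no market-independent schedule of constant frequency $1/h$ has a smaller leading constant than the Poisson schedule.

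The closest earlier work on rates concerns other problems. Broadie et al. (1997) obtain a correction of order $\sqrt h$ for discretely monitored barrier options. Dupuis and Wang (2005) obtain one of order $h$ for optimal stopping on a grid. Our periodic constant, like theirs, comes from the overshoot of a Gaussian random walk, a device that goes back to Chernoff (1965) and Siegmund (1979). In Wang (2001), Dupuis and Wang (2002), and Noba and Yamazaki (2025), Poisson times restrict when the decision maker may act. Here she trades continuously and is *observed* at those times. Varas et al. (2020) and Ball and Knoepfle (2023) compare random and periodic inspections in contracting models. We know of no earlier bound on the gain from a discretely reviewed ratchet.

Section 2 sets up the model and proves a verification theorem. Section 3 treats market-independent schedules, Section 4 deterministic ones, and Section 5 renewal schedules.

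## 2. Probability of Ruin

We define the problem in Section 2.1 and recall the solution under continuous monitoring in Section 2.2. In Section 2.3, we bound the gain from above.

### 2.1. Financial Market and Review Schedules

The riskless rate is $r>0$. The stock follows $dS_t=\mu S_t\,dt+\sigma S_t\,dB_t$, with $\mu>r$ and $\sigma>0$. The time of death is exponential with rate $\lambda>0$ and independent of everything else.

A *schedule* is a non-explosive counting process $N$ with jump times $0<T_1<T_2<\cdots$; put $T_0=0$. The agent observes $B$ and $N$, and $B$ is a Brownian motion in the filtration they generate. The expected number of reviews in a lifetime is
$$n(N)=\mathbf E\sum_{i\ge1}e^{-\lambda T_i}.$$
We call $N$ *blind* if it is independent of $B$, and *announced* if it is deterministic.

A family $(N^h)$ has *frequency* $1/h$ if the measures $he^{-\lambda t}\,\mathbf EN^h(dt)$ converge weakly to $e^{-\lambda t}dt$ as $h\to0$. In that case, $n(N^h)\sim1/(\lambda h)$. Examples are stationary schedules of intensity $1/h$, and renewal schedules obtained by multiplying fixed gaps of mean one by $h$.

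Fix $\rho>r$. Wealth and its recorded maximum satisfy
$$dW_t=[rW_t+(\mu-r)\pi_t-\rho M_t]\,dt+\sigma\pi_t\,dB_t,\qquad M_t=M_0\vee\max_{T_i\le t}W_{T_i}.$$
The amount $\pi$ held in the stock is progressively measurable and locally square integrable. Set
$$a=\rho-r,\qquad \theta=\frac{\mu-r}{\sigma},\qquad \delta=\frac{\theta^2}{2},\qquad \nu=\lambda-r-\delta .$$
With $X=W/M$ and $p=\sigma\pi/M$, we have
$$dX_t=(rX_t-\rho+\theta p_t)\,dt+p_t\,dB_t\ \text{ between reviews},\qquad X_{T_i}=X_{T_i-}\wedge1. \tag{2.1}$$
Let $X_0=x\in(0,1]$, and let $\tau$ be the first time that $X$ reaches $0$. The minimum probability of ruin before death is
$$\psi^N(x)=\inf_p\mathbf E\,e^{-\lambda\tau}.$$

Below, $c$ and $C$ are positive constants that may change from line to line. They may depend on $x$ and on the model, but not on $h$, $n$, or the parameters $\kappa$ and $d$ introduced later.

### 2.2. The Capped Strategy

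We write the solution of Bayraktar and Young (2008, Section 4.1) in a logarithmic dual variable. Let $\mathcal Lf=\delta f''+\nu f'$, and let $\beta_1>1$ and $\beta_2<0$ be the roots of $\delta\beta^2+\nu\beta=\lambda$. Define
$$H(z)=\frac{\beta_1e^{\beta_2z}-\beta_2e^{\beta_1z}}{\beta_1-\beta_2},\qquad A(z)=\frac{(1-\beta_2)e^{(\beta_1-1)z}+(\beta_1-1)e^{(\beta_2-1)z}}{\beta_1-\beta_2}.$$
Both functions are strictly log-convex, and both have value $1$ and derivative $0$ at $z=0$. They satisfy
$$\mathcal LH=\lambda H,\qquad \mathcal LA+2\delta A'=rA,\qquad \lambda e^zA'=rH',\qquad \lambda e^zA=\lambda H+\delta H'. \tag{2.2}$$

For $1\le b<\rho/r$ and $z\ge0$, put
$$\xi_b(z)=\frac\rho r-\Big(\frac\rho r-b\Big)A(z),\qquad \Psi_b(\xi_b(z))=\frac{H(z)}{H(L_b)}, \tag{2.3}$$
in which $L_b>0$ is the zero of $\xi_b$. By (2.2), $\Psi_b$ is convex, and
$$-\Psi_b'(\xi_b(z))=y_be^z,\qquad y_b=\frac{\lambda\Psi_b(b)}{\rho-rb},\qquad \lambda\Psi_b=(rx-\rho)\Psi_b'-\delta\frac{(\Psi_b')^2}{\Psi_b''}. \tag{2.4}$$

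Let $\Delta_t=\nu t-\theta B_t$ and $z_0=\xi_b^{-1}(x)$. Define the reflected process
$$Z_t=z_0+\Delta_t+\ell_t,\qquad \ell_t=(\ell^0_t-z_0)^+,\qquad \ell_t^0=\max_{u\le t}(-\Delta_u). \tag{2.5}$$
In the absence of reviews, Itô's formula shows that $X=\xi_b(Z)$ solves (2.1) with $p=-\theta\xi_b'(Z)$. It also shows that $e^{-\lambda t}\Psi_b(X_t)$ is a martingale until ruin. We call this the *strategy with cap* $b$.

When $b=1$, we write $\xi$, $L$, $\Psi$, and speak of the *capped strategy*. Reviews do not affect it. Its probability of ruin $\Psi$ is the minimum under continuous monitoring (Bayraktar and Young, 2008, Corollary 4.3 and Example 4.1). The gain is
$$G^N(x)=\Psi(x)-\psi^N(x)\ge0 .$$

We need two expansions. Differentiating (2.3) in $b$ and using (2.2) gives
$$\partial_b\log\Psi_b(x)=\frac{\delta}{\rho-rb}\Big[\frac{H'}{H}\big(\xi_b^{-1}(x)\big)-\frac{H'}{H}(L_b)\Big].$$
Therefore, as $\varepsilon\downarrow0$,
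$$\Psi_{1+a\varepsilon}(x)=\Psi(x)-\varepsilon K(x)+o(\varepsilon), \tag{2.6}$$
in which
$$K(\xi(z))=\delta\,\frac{H(z)H'(L)-H'(z)H(L)}{H(L)^2}>0,\qquad 0\le z<L. \tag{2.7}$$

Next, suppose $1\le b\le1+d$ and $0\le D\le2d$. Then $\xi_b^{-1}(b-D)=\sqrt{2\delta D/a}+O(d)$, and integrating (2.4) gives
$$\log\frac{\Psi_b(b-D)}{\Psi_b(b)}=\frac\lambda aD+c_*D^{3/2}+O(d^2),\qquad c_*=\frac{2\lambda}{3a}\sqrt{\frac{2\delta}a}. \tag{2.8}$$

### 2.3. Verification Theorem

The process $y_1e^Z$ is the controlled process in the controller-stopper game of Bayraktar and Young. It is a multiplier for a wealth constraint, in the manner of He and Pagès (1993). The next theorem shows that, between reviews, the controller may still push at the *intensity* of the reviews. The gain is bounded by the backlog of pushes.

**Theorem 2.1.** *Suppose $N$ has a continuous compensator $\Lambda$. Take $b=1$ in (2.5), and define*
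$$Q_t=\max_{T_i\le u\le t}\big[(\ell_t-\ell_u)-(\Lambda_t-\Lambda_u)\big],\qquad T_i\le t<T_{i+1}.$$
*Then*
$$G^N(x)\le ay_1\,\mathbf E\int_0^\infty e^{-\lambda t+Z_t}(Q_t\wedge1)\,dt .$$

*Proof.* Between reviews, $Q$ is the Skorokhod reflection of $\ell-\Lambda$, so $dQ=d\ell-\alpha\,d\Lambda$ with $0\le\alpha\le1$. Put $\bar Y=y_1e^Z$ and $Y=\bar Ye^{-Q}$. Then $Y$ can only jump up, and between reviews
$$dY=Y[(\lambda-r)\,dt-\theta\,dB+\alpha\,d\Lambda].$$

Fix any strategy, and let
$$V_t=e^{-\lambda t}Y_t(1-X_t)-a\int_0^te^{-\lambda u}Y_u\,du .$$
Between reviews, the finite-variation part of $dV$ is
$$e^{-\lambda t}Y\alpha(1-X)\,d\Lambda\ \ge\ -e^{-\lambda t}Y(X-1)^+d\Lambda .$$
At a review, $V$ jumps by at least $e^{-\lambda t}Y_{t-}(X_{t-}-1)^+$. Thus $V$ is a local submartingale. Until ruin it is bounded above by $\bar Y$, whose maximum over a bounded interval is integrable. Hence $V_{t\wedge\tau}$ is a submartingale.

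Now let
$$g(z)=\min_{0\le x'\le1}\big[\Psi(x')-y_1e^z(1-x')\big],\qquad z\ge0 .$$
This function equals $H/H(L)-(a/r)y_1e^z(A-1)$ on $[0,L]$, and $1-y_1e^z$ beyond $L$. It is $C^1$, with $g'(0)=0$. The expression $\mathcal Lg-\lambda g+ay_1e^z$ vanishes for $z<L$. For $z>L$, it equals $\rho y_1e^z-\lambda$, which is non-negative because $\rho y_1e^L=\lambda e^LA(L)/H(L)\ge\lambda$. Therefore $e^{-\lambda t}g(Z_t)+a\int_0^te^{-\lambda u}\bar Y_u\,du$ is a submartingale.

Because $Y\le\bar Y$, we have $\Psi(X\wedge1)\ge g(Z)+Y(1-X)$, with equality at time $0$. Adding the two submartingales gives
$$\mathbf E\,e^{-\lambda(t\wedge\tau)}\Psi(X_{t\wedge\tau}\wedge1)\ge\Psi(x)-a\,\mathbf E\int_0^\infty e^{-\lambda u}(\bar Y_u-Y_u)\,du .$$
Let $t\to\infty$ and use $1-e^{-Q}\le Q\wedge1$. $\square$

**Corollary 2.2.** *Let $N_t=\Pi(\ell^0_t)$, in which $\Pi$ is a unit Poisson process independent of $B$. Then $G^N(x)=0$ for every $x\in(0,1]$, and $n(N)=1/|\beta_2|$.*

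*Proof.* The compensator of $N$ is $\ell^0$, and $\ell^0-\ell$ is non-decreasing. Hence $Q=0$. At an independent exponential time of rate $\lambda$, the maximum $\ell^0$ is exponential with rate $|\beta_2|$. $\square$

These reviews occur at randomly chosen record highs of the detrended logarithm of the stock price. Scheduling them requires no knowledge of the agent's wealth or portfolio.

## 3. Blind Reviews

In Section 3.1, we solve the problem explicitly for Poisson reviews. In Section 3.2, we use the resulting strategy against an arbitrary blind schedule.

### 3.1. Poisson Reviews

Given $\kappa>0$, define $q\in(0,\beta_1-1)$, $z_\kappa>0$, and $b\in(1,\rho/r)$ by
$$\delta q^2+(\nu+2\delta+\kappa)q=r,\qquad \frac{A'(z_\kappa)}{A(z_\kappa)}=q,\qquad \xi_b(z_\kappa)=1. \tag{3.1}$$
Let $\phi(u)=\xi_b(z_\kappa+u)$ for $u\ge0$, and $\phi(u)=(\rho-ae^{qu})/r$ for $u\le0$. By (3.1), $\phi$ is $C^1$. Let $U$ start at $u_0=\phi^{-1}(x)$ and solve
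$$dU_t=(\nu+\kappa\mathbf 1_{\{U_t<0\}})\,dt-\theta\,dB_t,\qquad U_{T_i}=U_{T_i-}^+. \tag{3.2}$$
For any schedule, Itô's formula shows that $X=\phi(U)$ solves (2.1) with $p=-\theta\phi'(U)$. We call this the *$\kappa$-strategy*.

**Theorem 3.1.** *If $N$ is a blind Poisson process of rate $\kappa=1/h$, then $\psi^N=\Psi_b$ on $(0,1]$, with $b$ given by (3.1), and the $\kappa$-strategy is optimal. As $h\to0$,*
$$G^N(x)=\tfrac14\theta^2K(x)h^2+o(h^2).$$

*Proof.* Let $f=\Psi_b$ on $[0,1]$, and
$$f(x)=\frac{\Psi_b(1)}{\lambda+\kappa}\Big[\kappa+\lambda\Big(\frac{(\rho-rx)^+}{a}\Big)^{1+1/q}\Big],\qquad x\ge1 .$$
By (2.4) and (3.1), on each piece $f$ solves
$$\min_p\big[(rx-\rho+\theta p)f'+\tfrac12p^2f''\big]-\lambda f+\kappa\big[f(x\wedge1)-f(x)\big]=0. \tag{3.3}$$
Both one-sided limits of $-f'/f''$ at $x=1$ equal $aq/r$. At that point (3.3) reads $\lambda f=-f'(a+\delta f'/f'')$, so $f'$ and $f''$ are continuous there.

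Thus $f$ is bounded and convex, with an absolutely continuous derivative. By Itô's formula, $e^{-\lambda t}f(X_t)$ is a submartingale until ruin under every strategy. It is a martingale under the $\kappa$-strategy, which attains the minimum in (3.3). Hence $\psi^N=f$.

Finally, $q\sim r/\kappa$ and $A''(0)=r/\delta$. It follows that $z_\kappa\sim\delta/\kappa$ and $b-1\sim a\delta/(2\kappa^2)$. Now apply (2.6). $\square$

### 3.2. A Lower Bound for Every Blind Schedule

**Theorem 3.2.** *Fix $x\in(0,1]$.*

*(i) There is $c>0$ such that $G^N(x)\ge c/n^2$ for every $n\ge1$ and every blind schedule with $n(N)\le n$.*

*(ii) For every family of blind schedules with frequency $1/h$,*
$$\liminf_{h\to0}h^{-2}G^{N^h}(x)\ge\tfrac14\theta^2K(x).$$

*Proof.* Suppose first that $x<1$, and let the agent use the $\kappa$-strategy with $\kappa$ large. Let $\tilde U$ solve (3.2) without resets. Let $\tilde\tau$ be its hitting time of $L'=L_b-z_\kappa$, the zero of $\phi$.

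*Step 1: the probability of ruin without reviews.* Define $\hat q>0$ and $\hat z>0$ by
$$\delta\hat q^2+(\nu+\kappa)\hat q=\lambda,\qquad H'(\hat z)/H(\hat z)=\hat q .$$
Then $v(u)=\mathbf E_ue^{-\lambda\tilde\tau}$ equals $H(u+\hat z)/H(L'+\hat z)$ on $[0,L']$, and $v(0)e^{\hat qu}$ for $u\le0$.

By (2.2), the ratio $R=A'/A$ solves $\delta R'=r-(\nu+2\delta)R-\delta R^2$. The ratio $H'/H$ solves the same equation with $(\lambda,\nu)$ in place of $(r,\nu+2\delta)$. Expanding gives
$$z_\kappa=\frac\delta\kappa-\frac{\delta(\nu+2\delta)}{2\kappa^2}+O(\kappa^{-3}),\qquad \hat z=\frac\delta\kappa-\frac{\delta\nu}{2\kappa^2}+O(\kappa^{-3}).$$
So $\varepsilon=\hat z-z_\kappa\sim\delta^2/\kappa^2$. With $z=\xi_b^{-1}(x)$, equations (2.6) and (2.7) yield
$$v(u_0)=\frac{H(z+\varepsilon)}{H(L_b+\varepsilon)}=\Psi_b(x)-\frac{\delta K(x)}{\kappa^2}+o(\kappa^{-2})=\Psi(x)-\frac{3\delta K(x)}{2\kappa^2}+o(\kappa^{-2}). \tag{3.4}$$

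*Step 2: the cost of reviews.* A review at $U=u$ raises $v$ by $J(u)=v(0)(1-e^{\hat qu})^+$, a non-increasing function of $u$. Pathwise comparison gives $U\ge\tilde U$, and so $\tau\le\tilde\tau$. Because $\tilde U$ is independent of $N$, Itô's formula gives
$$\mathbf Ee^{-\lambda\tau}=v(u_0)+\mathbf E\sum_{0<T_i<\tau}e^{-\lambda T_i}J(U_{T_i-})\le v(u_0)+\int_0^\infty e^{-\lambda t}w_t(u_0)\,\mathbf EN(dt), \tag{3.5}$$
in which $w_t(u)=\mathbf E_u[J(\tilde U_t);\,t<\tilde\tau]$. By comparison again, $w_t$ is non-increasing.

The killed diffusion $\tilde U$ is symmetric with respect to its speed measure
$$m_\kappa(du)=\exp\{(\nu u+\kappa(u\wedge0))/\delta\}\,du .$$
Direct integration gives
$$\int J\,dm_\kappa\sim\lambda\Psi(1)\delta^2\kappa^{-3}. \tag{3.6}$$
Choose a continuous $\omega\ge0$ with compact support in $(0,\xi^{-1}(x))$ and $\int\omega(u)e^{\nu u/\delta}du=1$. For large $\kappa$, its support lies to the left of $u_0$. Hence
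$$w_t(u_0)\le\int\omega\,w_t\,dm_\kappa=\int J(u)\,\mathbf E_u[\omega(\tilde U_t);\,t<\tilde\tau]\,m_\kappa(du)\le C\kappa^{-3}. \tag{3.7}$$
By (3.4), (3.5), and (3.7), we have $G^N(x)\ge\delta K(x)\kappa^{-2}-Cn\kappa^{-3}$ for large $\kappa$. Taking $\kappa$ to be a large fixed multiple of $n$ proves (i).

*Step 3: the sharp constant.* Take $\kappa=1/h$, and let $Z$ be the reflected process started at $0$. If $\tilde U_0=u\le0$, then $0\le Z_t-\tilde U_t\le\max_{s\le t}\tilde U_s^-$, and
$$\max_{s\le t}\tilde U^-_s\le|u|+\max_{s'\le s\le t}\big[\Delta_{s'}-\Delta_s-\kappa(s-s')\big].$$
The right side tends to $0$ almost surely as $\kappa\to\infty$ and $u\to0$. Also, $L'\to L$, and the normalized measures $J\,dm_\kappa$ concentrate at $0$. Therefore the middle integral in (3.7), divided by $\int J\,dm_\kappa$, converges boundedly and locally uniformly in $t$ to the continuous function
$$\bar w(t)=\mathbf E_0\big[\omega(Z_t);\ \max_{s\le t}Z_s<L\big].$$

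By (2.7), the function $K\circ\xi$ solves $\mathcal Lf=\lambda f$, vanishes at $L$, and has derivative $-\lambda\Psi(1)$ at $0$. Green's identity on $[0,L]$ thus gives
$$\delta\lambda\Psi(1)\int_0^\infty e^{-\lambda t}\bar w(t)\,dt=\int\omega(u)K(\xi(u))e^{\nu u/\delta}du. \tag{3.8}$$
By (3.6) and the definition of frequency, the limit superior of $h^{-2}$ times the last integral in (3.5) is at most $\delta$ times the right side of (3.8). Let $\omega$ concentrate at $\xi^{-1}(x)$. With (3.4), we obtain
$$\liminf_{h\to0} h^{-2}G^{N^h}(x)\ge\big(\tfrac32-1\big)\delta K(x)=\tfrac14\theta^2K(x).$$

*Step 4: the case $x=1$.* The estimates above are uniform on compact subsets of $(0,1)$, because finitely many functions $\omega$ suffice there for a given accuracy. Use the capped strategy until time $\varepsilon$. Switch to the $\kappa$-strategy if $X_\varepsilon$ lies in a chosen compact subset.

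The shifted schedule is blind. It has at most $e^{\lambda\varepsilon}n$ expected reviews in case (i), and frequency $1/h$ in case (ii). Taking $\varepsilon=1$ proves (i). For (ii), let the compact set increase to $(0,1)$, and then let $\varepsilon\to0$. $\square$

**Remark 3.1.** Under any blind schedule with $n(N)<\infty$, the capped strategy is strictly suboptimal. Corollary 2.2 shows that the assumption of blindness cannot be dropped.

## 4. Announced Reviews

In Section 4.1, we find the leading term of the gain for periodic reviews. In Section 4.2, we show that no announced schedule has a gain of smaller order.

### 4.1. Periodic Reviews

Let $T_i=ih$. Let $\tilde{\mathbf E}$ denote expectation when $\Delta$ has drift $\nu+2\delta$. Then
$$e^{-\lambda t}\mathbf E[e^{\Delta_t}f(\Delta_t)]=e^{-rt}\tilde{\mathbf E}f(\Delta_t). \tag{4.1}$$

We use two classical facts about a random walk with standard normal steps (Feller, 1971, Chapters XI, XII, and XVIII). Let $V_l$ be its overshoot at the first positive time that it reaches $[l,\infty)$.

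- As $l\to\infty$, $V_l$ converges in law to a variable $V_\infty$ with density $\mathbf P(V_0>u)/\mathbf EV_0$.
- The Wiener–Hopf factorization gives $|1-\mathbf Ee^{isV_0}|^2=1-e^{-s^2/2}$.

Together they give $|\mathbf Ee^{isV_\infty}|^2=(1-e^{-s^2/2})/(s^2/2)$. Therefore,
$$\zeta_*:=\mathbf EV_\infty=\frac{\mathbf EV_0^2}{2\mathbf EV_0},\qquad \operatorname{Var}V_\infty=\frac14. \tag{4.2}$$

**Lemma 4.1.** *For small $h$, there are $z_h\sim\zeta_*\theta\sqrt h$ and a continuous, non-decreasing function $A_h$, equal to $1$ on $(-\infty,0]$, such that*
$$A_h(z)=e^{-rh}\tilde{\mathbf E}A_h(z+\Delta_h),\qquad z\ge0. \tag{4.3}$$
*Let $\bar A(z)=(1-rh/4)A(z+z_h)$ and $R=A_h-\bar A$. Then $R=O(h)$ uniformly on $[0,\infty)$, and $R=o(h)$ uniformly on $[\varepsilon,\infty)$ for each $\varepsilon>0$.*

*Proof.* Put $z_h=\zeta\theta\sqrt h$, with $\zeta$ in a bounded interval. For $z\ge0$, let $T$ be the first review at which $z+\Delta_T\le0$. Define
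$$V=-\frac{z+\Delta_T}{\theta\sqrt h},\qquad R(z)=\tilde{\mathbf E}\big[e^{-rT}(1-\bar A(z+\Delta_T));\,T<\infty\big].$$
By log-concavity of the normal law, $V$ has a Gaussian tail, uniformly in $z$ and small $h$. Taylor's formula gives, uniformly in $z\ge0$,
$$\frac{R(z)}{rh}=\tilde{\mathbf E}\big[e^{-rT}\big(\tfrac14-(\zeta-V)^2\big);\,T<\infty\big]+O(\sqrt h). \tag{4.4}$$

In units of $\theta\sqrt h$, the walk has drift $O(\sqrt h)$ per step, and the discount per step is $rh$. So, uniformly for bounded $l=z/(\theta\sqrt h)$, the expectation in (4.4) converges to $\frac14-\mathbf E(\zeta-V_l)^2$. In particular,
$$\frac{\bar A(0)+R(0)-1}{rh}\to2\zeta\,\mathbf EV_0-\mathbf EV_0^2 .$$
By (4.2) and the intermediate value theorem, we can choose $\zeta=\zeta_h\to\zeta_*$ so that $\bar A(0)+R(0)=1$.

Now let $z\ge\varepsilon$. Fix a large $l$, and stop the walk when it first comes to or below $l$ units. Except on an event whose probability vanishes as $l\to\infty$, it lands between $l/2$ and $l$ units. By (4.2), $\frac14-\mathbf E(\zeta_*-V_{l'})^2\to0$ as $l'\to\infty$. Apply the strong Markov property, let $h\to0$, and then let $l\to\infty$. This shows that (4.4) tends to $0$ uniformly on $[\varepsilon,\infty)$.

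Set $A_h=\bar A+R$ on $[0,\infty)$ and $A_h=1$ below $0$. Equation (4.3) follows from (2.2) by conditioning on the first step. It says that $A_h$ is fixed by the operator
$$\mathcal Pf(z)=e^{-rh}\tilde{\mathbf E}f\big((z+\Delta_h)^+\big),$$
which preserves monotonicity and contracts bounded functions. On $[0,\infty)$, the function $A_h$ differs by a bounded function from a positive multiple $f$ of $e^{(\beta_1-1)z}$. Hence $A_h=\lim_j\mathcal P^jf$ is non-decreasing. $\square$

**Theorem 4.2.** *If $T_i=ih$, then, for every $x\in(0,1]$,*
$$G^N(x)=\tfrac14K(x)h+o(h).$$

*Proof. Step 1: a periodic value function.* Define $H_h$, up to an additive constant, by $H_h'=(\lambda/r)e^{z+z_h}A_h'$. For $0\le t\le h$, put
$$A_h(t,z)=e^{-r(h-t)}\tilde{\mathbf E}A_h(z+\Delta_{h-t}),\qquad H_h(t,z)=e^{-\lambda(h-t)}\mathbf EH_h(z+\Delta_{h-t}).$$
By (4.1),
$$\partial_zH_h(t,z)=(\lambda/r)e^{z+z_h}\partial_zA_h(t,z). \tag{4.5}$$
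Together with (4.3), this shows that $H_h(0,\cdot)-H_h$ is constant on $[0,\infty)$. Choose the additive constant so that this difference vanishes.

Let $\phi_h(t,z)=(\rho-aA_h(t,z))/r$. Define $F(t,\phi_h(t,z))=H_h(t,z)$, and extend $F(t,\cdot)$ as a constant to the right of the range of $\phi_h(t,\cdot)$. By (4.5), $F(t,\cdot)$ is convex, with subgradient $-(\lambda/a)e^{z+z_h}$ at $\phi_h(t,z)$. Also, $F(h,x)=F(0,x\wedge1)$.

*Step 2: verification.* Let $x=\phi_h(0,z)$ with $z\ge0$. On $[0,h]$, the process $X^*_t=\phi_h(t,z+\Delta_t)$ solves (2.1) with $p=-\theta\partial_z\phi_h$. For any other solution $X$ from $x$,
$$F(t,X_t)\ge H_h(t,z+\Delta_t)-(\lambda/a)e^{z+z_h+\Delta_t}(X_t-X^*_t).$$
The process $e^{-\lambda t}H_h(t,z+\Delta_t)$ is a martingale. The process $e^{-\lambda t+\Delta_t}(X_t-X_t^*)$ is a local martingale. Until $X$ is ruined, it is bounded below by $-(\rho/r)e^{\Delta_t}$, so it is a supermartingale up to that time.

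Stop at $\tau\wedge h$ and iterate over the periods. We obtain
$$F(0,x)\le\mathbf E[e^{-\lambda\tau}F(\tau\bmod h,0)],$$
with equality if the agent uses $X^*$ in every period. Step 3 shows that $F(\cdot,0)>0$ for small $h$. Hence
$$\frac{F(0,x)}{\max_tF(t,0)}\le\psi^N(x)\le\frac{F(0,x)}{\min_tF(t,0)}. \tag{4.6}$$

*Step 3: asymptotics.* Let $\bar H(z)=(1-rh/4)H(z+z_h)$. By (2.2) and integration by parts,
$$H_h(z)-\bar H(z)=k_h+\frac\lambda r\Big[e^{z+z_h}R(z)-\int_0^ze^{u+z_h}R(u)\,du\Big] \tag{4.7}$$
for some constant $k_h$. The integral is $o(h)$ on bounded subsets of $[0,\infty)$. The bracket grows at most exponentially in $|z|$, uniformly in $h$.

For $z\ge0$, the left side of (4.7) is invariant under $f\mapsto e^{-\lambda h}\mathbf Ef(z+\Delta_h)$. Start the walk at $2$, and stop it at the first review $\varsigma$ at which it is outside $(1,3)$. Lemma 4.1 gives $k_h(1-\mathbf Ee^{-\lambda\varsigma})=o(h)$. Since $\varsigma$ converges to a Brownian exit time, $k_h=o(h)$.

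Put $b=1+ah/4$ and $C_h=(1-rh/4)H(L_b)$. Then
$$\xi_b(z+z_h)=\frac{\rho-a\bar A(z)}r,\qquad C_h\Psi_b(\xi_b(z+z_h))=\bar H(z),$$
and $C_h\Psi_b'=-(\lambda/a)e^{z+z_h}$ at that point. Since $x=\xi_b(z+z_h)-(a/r)R(z)$, a first-order expansion and (4.7) give
$$C_h\Psi_b(x)=\bar H(z)+(\lambda/r)e^{z+z_h}R(z)+o(h)=F(0,x)+o(h).$$

For $z$ near $L$, we have $A_h(t,z)=\bar A(z)+o(h)$ and $H_h(t,z)=\bar H(z)+o(h)$, uniformly in $t$. Hence $F(t,0)=C_h+o(h)$ uniformly in $t$. Now (4.6) gives $\psi^N(x)=\Psi_{1+ah/4}(x)+o(h)$, and (2.6) completes the proof. $\square$

To leading order, then, periodic reviews are worth as much to the agent as raising her cap by a quarter of one period's net spending $ah$.

**Example 4.1.** Let $r=0.02$, $\mu=0.06$, $\sigma=0.20$, $\lambda=0.04$, and $\rho=0.05$. Then $\Psi(1)\approx0.203$ and $K(1)\approx0.0056$. With one review a year, the leading term of the gain is $1.4\times10^{-3}$ for periodic reviews. It is $25$ times smaller for Poisson reviews. The schedule of Corollary 2.2 removes the gain with about $0.71$ expected reviews in a *lifetime*.

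### 4.2. A Lower Bound for Every Announced Schedule

We first show how to profit from a short interval without reviews.

**Lemma 4.3.** *There are $c_0,C_0>0$ with the following property for all small $d$. In the absence of reviews, some strategy carries $X$ from $1$ to $1-d$, within $[1-d,1+d]$, in a time $\varsigma\le C_0d$, and satisfies*
$$\Psi(1-d)\,\mathbf Ee^{-\lambda\varsigma}\le\Psi(1)-c_0d^{3/2}.$$

*Proof.* Under the strategy with cap $1+d$, let $\varsigma_0$ be the hitting time of $1-d$. Then
$$f(x):=\mathbf E_xe^{-\lambda\varsigma_0}=\Psi_{1+d}(x)/\Psi_{1+d}(1-d).$$
By (2.8),
$$f(1)=\frac{\Psi(1)}{\Psi(1-d)}-(2^{3/2}-2)c_*d^{3/2}+O(d^2).$$

Fix a large $l$. Use this strategy until $\varsigma_0\wedge ld$, and then set $p=0$ until $X=1-d$. The second phase lasts at most $4d/a$. If it starts at $x'$, its discount factor is $\exp\{-\lambda(x'-1+d)/a+O(d^2)\}$. By (2.8), this is at most $f(x')+Cd^{3/2}$, with $C$ independent of $l$. For small $d$,
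$$\mathbf P(\varsigma_0>ld)\le\frac{1-f(1)}{1-e^{-\lambda ld}}\le\frac2{al}.$$
Thus $\mathbf Ee^{-\lambda\varsigma}\le f(1)+2Cd^{3/2}/(al)$, and a large fixed $l$ suffices. $\square$

We call this strategy a *maneuver of size* $d$. The agent abandons a maneuver if a review occurs.

**Lemma 4.4.** *There is $\varepsilon_0>0$ with the following property. Suppose the agent follows the capped strategy except during disjoint maneuvers of small sizes $d_i$, begun at stopping times $t_i$. Suppose that, at each $t_i$, the conditional probability of a review within time $C_0d_i$ is at most $\varepsilon_0\sqrt{d_i}$. Then*
$$G^N(x)\ge\frac{c_0}2\,\mathbf E\sum_ie^{-\lambda t_i}d_i^{3/2}.$$

*Proof.* Outside maneuvers, $e^{-\lambda t}\Psi(X_t)$ is a bounded martingale. A maneuver, whether completed or abandoned, ends with $X\in[1-d_i,1]$. It therefore changes this process by at most $Ce^{-\lambda t_i}d_i$. By Lemma 4.3, its conditional expected change is at most $e^{-\lambda t_i}(-c_0+2C\varepsilon_0)d_i^{3/2}$. Take $\varepsilon_0=c_0/(4C)$ and sum over $i$. $\square$

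In a *trial of size $d$ at time $t$*, the agent begins a maneuver at the first time in $[t,t+d]$, if any, at which $X=1$. The trial is over by $t+(C_0+1)d$.

To count the maneuvers, write $X=\xi(\hat Z)$ outside them. A maneuver of size $d$ ends with $\hat Z\le C_1\sqrt d$, for a constant $C_1$. The gap between two reflected processes with the same driver never grows. Thus, if $Z$ is started from $\hat Z$ at a time when no maneuver is running, then outside maneuvers
$$\hat Z_t\le Z_t+C_1\sqrt d, \tag{4.8}$$
in which $d$ is the largest size used since that time.

Reflected Brownian motion killed at an upper level has a continuous, positive transition density. This fact and Brownian scaling give three estimates, valid for any fixed $C$ and $0<d\le s\le1$.

- **(a)** Let $z_0<L_1<L$, $t\in[1,3]$, and $d$ be small. With probability at least $c\sqrt d$, the process $Z$ stays below $L_1$ until $t$, and $Z_t\le\sqrt d$.
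- **(b)** Let $Z_0\le C\sqrt s$ and $t\in[s/2,s]$. With probability at least $c\sqrt{d/s}$, the process stays below $(C+2)\sqrt s$ until $t$, and $Z_t\le\sqrt d$.
- **(c)** Let $Z_0\le C\sqrt d$. With probability at least $c$, the process hits $0$ within time $d$ and before reaching $(C+2)\sqrt d$.

In (b) and (c), replacing the rescaled drift by $|\nu|$ and the rescaled starting point by $C$ only increases the process. The constants are therefore uniform.

**Theorem 4.5.** *For each $x\in(0,1]$, there is $c>0$ such that $G^N(x)\ge c/n$ for every $n\ge1$ and every announced schedule with $n(N)\le n$.*

*Proof.* At most $e^{2\lambda}n$ reviews fall in $[1,2]$. Divide this interval into $n'=\lceil Cn\rceil$ equal slots, with $C$ large. At least half of the slots contain no review. At the start of each of these, run a trial of size $d=1/((C_0+1)n')$.

By (4.8), (a), and (c), the agent survives to a given trial and begins a maneuver with probability at least $c\sqrt d$. Lemma 4.4 gives $G^N(x)\ge cn'd^2\ge c/n$. $\square$

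## 5. Partly Predictable Reviews

We now consider blind renewal schedules for which a review is unlikely just after the previous one. The gaps are independent copies of $h$ times a fixed random variable of mean one. We assume that the hazard rate $\eta$ of this variable satisfies, for some $k\ge1$ and $c_1,c_2>0$,
$$\eta(u)\ge c_1(u\wedge1)^{k-1}\ \text{ for }u>0,\qquad \eta(u)\le c_2u^{k-1}\ \text{ for }0<u\le1. \tag{5.1}$$
Gamma and Weibull laws of shape $k\ge1$ qualify. Constants in this section may depend on $\eta$.

**Theorem 5.1.** *Assume (5.1), and fix $x\in(0,1]$. As $h\to0$, the gain $G^N(x)$ lies between two positive multiples of*
$$\Gamma_k(h)=\begin{cases}h^2,&1\le k<3/2,\\ h^2\log(1/h),&k=3/2,\\ h^{(2k+1)/(2k-1)},&k>3/2.\end{cases}$$

*Proof.* Let $t_*=h^{2k/(2k-1)}$. Considering the three cases separately shows that
$$\Gamma_k(h)\asymp\frac1h\Big[t_*^2+h^{2k}\int_{t_*}^hs^{2-2k}ds+h^3\Big]\asymp h^{2k-1}\sum_{j\ge0:\ 2s_j\le h}s_j^{3-2k},\qquad s_j=2^jt_*. \tag{5.2}$$
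The *age* at time $t$ is the time elapsed since the last $T_i\le t$.

*Lower bound.* Let $d_j=\varepsilon h^{2k}s_j^{2-2k}$, with $\varepsilon$ small and fixed. Then $d_j\le\varepsilon t_*$ for all $j$. After each review in $[1,2]$, and for each $j$ with $2s_j\le h$, run consecutive trials of size $d_j$ within the ages $[\frac32s_j,2s_j]$. Cancel the remaining trials when the next review occurs. At least $cs_j/d_j$ trials fit into this range of ages.

At these ages, the intensity of reviews is at most $c_22^{k-1}\sqrt{\varepsilon/d_j}$. Lemma 4.4 therefore applies if $\varepsilon$ is small enough.

Condition on the schedule. Consider a gap longer than $h$ that starts in $[1,2]$, and a trial of size $d_j$ in it.

1. No maneuver is running at age $s_j$. By (4.8) and (a), with probability at least $c\sqrt{s_j}$ the agent is then solvent and $\hat Z\le(1+C_1)\sqrt{s_j}$.
2. From then until the trial, only maneuvers of size $d_j$ are used. By (4.8) and (b), with conditional probability at least $c\sqrt{d_j/s_j}$ she reaches the trial with $\hat Z\le(1+C_1)\sqrt{d_j}$.
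3. By (c), she then begins a maneuver with conditional probability at least $c$.

The trial thus produces a maneuver with probability at least $c\sqrt{d_j}$. By the elementary renewal theorem, the expected number of such gaps is at least $c/h$. Lemma 4.4 and (5.2) give
$$G^N(x)\ge\frac ch\sum_j\frac{s_j}{d_j}\,d_j^{1/2}\,d_j^{3/2}=\frac ch\sum_js_jd_j\ge c\,\Gamma_k(h).$$

*Upper bound.* We apply Theorem 2.1. Write $D(v)=\ell_t-\ell_{t-v}$. For $v\le t\wedge1$ and each fixed integer $j\ge1$, we claim that
$$\mathbf E[e^{Z_t}D(v)^j]\le Cv^{(j+1)/2}(1+t^{-1/2}). \tag{5.3}$$
Indeed, $D(v)^j=j\int_{t-v}^t(\ell_t-\ell_u)^{j-1}d\ell_u$, and $\ell$ grows only when $Z_u=0$. The Markov property bounds the left side of (5.3) by $Cv^{(j-1)/2}\,\mathbf ED(v)$. Spitzer's identity $\mathbf E\ell^0_t=\int_0^tu^{-1}\mathbf E\Delta_u^-\,du$ then gives
$$\mathbf ED(v)\le\mathbf E(\ell^0_t-\ell^0_{t-v})\le Cv(1+t^{-1/2}).$$

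Condition on the schedule, and suppose that the age at time $t$ is $s\le1$. By (5.1), $\Lambda_t-\Lambda_{t-v}\ge\kappa(s)v$ for $v\le s$, in which
$$\kappa(s)=2^{-k}c_1h^{-1}\big((s/h)\wedge1\big)^{k-1}.$$
Let $d=d(s)=\min\{s,\kappa(s)^{-2}\}$. Splitting the maximum that defines $Q_t$ into dyadic ranges gives
$$Q_t\le D(d)+\sum_{i\ge0:\ 2^id<s}\Big(D\big((2^{i+1}d)\wedge s\big)-2^i\sqrt d\Big)^+ .$$
Use $(y-u)^+\le y^5/u^4$, and apply (5.3) with $j=1$ and $j=5$. The $i$th term contributes at most $C2^{-i}d\,(1+t^{-1/2})$, so
$$\mathbf E[e^{Z_t}Q_t\mid N]\le C\,d(s)\,(1+t^{-1/2}). \tag{5.4}$$

By (5.1), the age at any given time exceeds $1$ with probability at most $Ce^{-c/h}$. Also, $\mathbf E\int_0^\infty e^{-\lambda t+Z_t}dt<\infty$, because $\beta_1>1$. Theorem 2.1 and (5.4) therefore give
$$G^N(x)\le C\sum_{i\ge0}\mathbf E\Big[e^{-\lambda T_i}\int_0^\infty\big(1+(T_i+s)^{-1/2}\big)\,d(s)\,\mathbf P(T_1>s)\,ds\Big]+Ce^{-c/h}.$$

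Let $I=\int_0^\infty d(s)\,\mathbf P(T_1>s)\,ds$. Splitting at $t_*$ and $h$ and using (5.2) gives $I\le Ch\,\Gamma_k(h)$. Splitting at $s=h^2$ shows that the term $i=0$ is at most $Ch^3+CI/h$.

Finally, $\mathbf EN_t\le Ct/h$ for all $t$. This follows from (5.1) when $t\le h$, and from the renewal theorem when $t\ge h$. Because $e^{-\lambda t}(1+t^{-1/2})$ is decreasing and integrable, the terms with $i\ge1$ sum to at most $CI/h$. Hence $G^N(x)\le C\,\Gamma_k(h)$. $\square$

**Example 5.1.** Suppose that reviews take place at every second arrival of a Poisson process. Then $k=2$, and the gain has order $h^{5/3}$. Using every third arrival gives $h^{7/5}$. As $k$ ranges over $(3/2,\infty)$, the exponent takes every value in $(1,2)$.

**Remark 5.1.** We have not identified the constants in Theorem 5.1, nor the best constant among announced schedules. All of our results concern the proportional rule; other ratchet functions are not covered.
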